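# Can the Human Make It Hard? Polynomial-Time Algorithms for Learning to Defer with Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a linear classifier together with a linear rejector that defers to a human is NP-hard, even when some such pair makes no errors. The original hard instances combine adversarial features with a trivial human. We show that the opposite combination, benign features and an adversarial human, is tractable. For every centered log-concave feature distribution, with no assumption on the labels or the human, we find in time $\mathrm{poly}(d,1/\epsilon)$ a pair of origin-centered halfspaces with system error $O(\mathrm{opt}\log^5(2/\mathrm{opt}))+\epsilon$. The main step is a list-decoding theorem: if the labels follow a halfspace on an unknown second halfspace and are arbitrary elsewhere, we can compute a polynomial-size list that contains an accurate classifier. In the realizable case we also allow intercepts and an arbitrary mean, provided the human makes both kinds of error.

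## 1 Introduction

A deferral system lets a model pass a case to a person. In a screening program, for example, a classifier might read some scans while a *rejector* sends the others to a radiologist. Mozannar et al. (2023) studied the version in which both functions are halfspaces, which they call LWD-H. They proved that system error $1/2-\epsilon$ is hard to achieve even when a perfect pair exists. They then proposed a mixed integer program and a nonconvex surrogate, neither of which has a polynomial running-time guarantee.

In their reduction the human always answers $0$, so all the difficulty lies in the features. We ask the reverse question: **if the features are benign, can the human make deferral hard?**

**Why Benign Features Might Not Help.** The human sees information that the learner does not, so the labels on the deferred region can be anything. That region is unknown and can hold more than half of the data. The human's mistakes reveal some points outside it, but these can form an arbitrary and very small set. Moreover, after conditioning on the human's answer, even Gaussian features are no longer Gaussian, symmetric or log-concave.

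We show that LWD-H can nevertheless be solved in polynomial time. Section 3 sets up the problem and Section 4 states the main results. Sections 5 and 6 find the classifier and the rejector. The Appendix contains complete proofs. Our contributions are:

- **Tractability for Every Human:** We give a proper, fully polynomial algorithm for LWD-H under any unknown centered log-concave distribution. Its error is nearly linear in the optimum.
- **A Short List of Classifiers:** Without using the human's answers, we compute polynomially many classifiers. One of them has system error $O(\mathrm{opt})+\epsilon$ when paired with a suitable rejector.
- **A Rejector from Censored Data:** We fit the rejector with a dimension-free approximation factor, although the human determines which points are informative.

## 2 Related Work

Consistency results for deferral surrogates (Mozannar et al., 2023; Mao et al., 2024) describe global minimizers and do not bound the time needed to find them. We know of no earlier polynomial-time guarantee for LWD-H with an arbitrary human, even for realizable Gaussian data.

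With a constant human, LWD-H is the problem of learning an intersection of two halfspaces. Baum (1990), Klivans et al. (2009) and Vempala (2010) give improper learners for noiseless symmetric or log-concave data. Diakonikolas, Kane and Ma (2026) learn functions of halfspaces agnostically and improperly under log-concave marginals. Conditioning on an arbitrary human leaves only a bound on the density ratio. For that setting with a Gaussian reference, Diakonikolas, Iakovidis, Kane and Ma (2026) obtain error $(1+c)\mathrm{opt}+\epsilon$ improperly, in time quasi-polynomial in $1/\epsilon$. The proper Gaussian learner of Tikhonov and Vasilyan (2026) reaches $\mathrm{opt}+\epsilon$ in time $d^{\mathrm{poly}(1/\epsilon)}$. With a perfect human, LWD-H becomes conditional classification. There Huang and Juba (2025) obtain $\tilde O(\sqrt{\mathrm{opt}})$ for sparse classifiers and Gaussian features.

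We borrow several ideas. Listing classifiers and then fitting a selector to each is the strategy of Huang and Juba. Refining a halfspace inside a band follows Awasthi et al. (2017). Guessing updates from flattened moment tensors follows Diakonikolas et al. (2022, 2024), whose algorithms are quasi-polynomial. Bounding the variance of distribution-adjusted polynomials through the Poincaré inequality appears in Liu and Li (2022). Lemma 1 adapts the transport proof of the Prékopa–Leindler inequality (McCann, 1997). Section 6 combines the removal of inconsistent subsets, in the spirit of Kearns and Li (1993), with rescaling in the style of Forster (2002) and Dunagan and Vempala (2008).

## 3 Learning with Deferral: Problem Setup

The learner receives independent copies of $(X,Y,H)$. Here $X\in\mathbb R^d$ with $d\ge2$, the label is $Y\in\{0,1\}$, and the human's answer is $H\in\{0,1\}$. A classifier $m$ and a rejector $r$ have system error
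$$L(m,r)=\mathbb P\big(r(X)=0,\ m(X)\ne Y\big)+\mathbb P\big(r(X)=1,\ H\ne Y\big).$$
As in Assumption 1 of Mozannar et al. (2023), the hypotheses are $m_M(x)=\mathbb I_{M\cdot x>0}$ and $r_R(x)=\mathbb I_{R\cdot x>0}$. Let $\mathrm{opt}=\inf_{M,R\in\mathbb R^d}L(m_M,r_R)$.

**Conventions.** We write $|\cdot|$ for the Euclidean norm and $P_S$ for orthogonal projection onto $S$. The letters $c,C$ denote positive absolute constants that may change between uses. We count arithmetic operations, and treat eigendecompositions and linear and second-order cone programs as polynomial-time primitives.

We call $X$ **standard** if it has a log-concave density, $|\mathbb EX|\le10^{-3}$, and $\frac12I\preceq\mathrm{Cov}(X)\preceq2I$. A centered log-concave vector becomes standard after a linear map estimated from polynomially many samples. This map preserves the hypothesis class.

## 4 Computational Complexity under Log-Concave Features

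**Theorem 1.** *Suppose $X$ has a log-concave density and mean zero, and $(Y,H)$ depends on $X$ arbitrarily. There is a $\mathrm{poly}(d,1/\epsilon)$-time algorithm that, with probability at least $2/3$, outputs $\hat M,\hat R$ with*
$$L(m_{\hat M},r_{\hat R})\le C\,\mathrm{opt}\,\log^5(2/\mathrm{opt})+\epsilon .$$
*In particular, the error is at most $\epsilon$ in the realizable case.*

Repetition and validation raise the success probability as usual.

*Proof sketch.* A good classifier agrees with the labels on the halfspace where the system does not defer. Theorem 3 uses this fact to produce a list of candidates. Given a candidate, the rejector matters only where exactly one of the candidate and the human is right. Theorem 4 fits a halfspace to those points, and validation selects a pair. ∎

**Corollary 1.** *Under the same assumption on $X$, the same time and error bounds hold for:*

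1. *proper agnostic learning of an intersection of two origin-centered halfspaces;*
2. *minimizing $\mathbb P(m_M(X)\neq Y\mid R\cdot X\le0)$ over all $M$ and all $R\ne0$.*

*Proof.* For the first, take $H=0$. For the second, take $H=Y$, replace $\hat R$ by any nonzero vector if it is zero, and use Grünbaum's inequality $\mathbb P(R\cdot X\le0)\ge1/e$. ∎

Some approximation is unavoidable. With a human who is always wrong, error $\mathrm{opt}+\epsilon$ would solve agnostic learning of Gaussian halfspaces. That problem is hard under subexponential hardness of LWE (Diakonikolas et al., 2023).

**Extensions.** Neither centering assumption is needed if the data are realizable and the human makes some false positives and some false negatives, wherever these occur.

**Theorem 2.** *Suppose $X$ has any log-concave density, and some pair of affine halfspaces has zero system error. Suppose $\mathbb P(Y=j,H\ne Y)\ge p$ for $j=0,1$. Given $p$, one can find in time $\mathrm{poly}(d,1/\epsilon,1/p)$, with probability at least $2/3$, a pair of affine halfspaces with system error at most $\epsilon$.*

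## 5 A Short List of Classifiers

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $X$ be standard, and let $M,R$ be unit vectors with*
$$\mathbb P\big(R\cdot X\le0,\ Y\ne m_M(X)\big)\le\eta .$$
*Suppose $M$ makes an angle of at least $C_0\eta$ with both $R$ and $-R$. Given $\eta>0$ and samples of $(X,Y)$, one can compute in time $\mathrm{poly}(d,1/\eta)$ a list of $\mathrm{poly}(1/\eta)$ vectors. With probability at least $0.9$, one of them is within $C_0\eta$ of $M$.*

The angle condition costs nothing in our application. When it fails, $m_M$ is nearly constant on the non-deferred region $K=\{x:R\cdot x\le0\}$.

**The Obstacle.** When the angle is small, one label occupies only a sliver of $K$. The labels outside $K$ can then swamp the sliver's contribution to every low-degree moment. We will improve an estimate of $M$ over $O(\log(1/\eta))$ rounds, so we can afford only a *constant* number of guesses per round.

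**Using the Sliver.** However thin the sliver is, low-degree polynomials are no larger on it than on the whole distribution, up to a constant.

**Lemma 1.** *Let $X$ have a log-concave density, and let $\zeta:\mathbb R^d\to\mathbb R^m$ be linear and onto, with $m\le2$. Suppose $\zeta(X)$ has density at least $g_0>0$ on a ball $\mathcal B$. For every $Z\subseteq\mathcal B$ of positive measure and every polynomial $p$ of degree at most $k$,*
$$\mathbb E[p(X)^2\mid\zeta(X)\in Z]\le\frac{C_k}{g_0\,\mathrm{vol}(\mathcal B)}\,\mathbb E\,p(X)^2,$$
*where $C_k$ depends only on $k$.*

A convex program can therefore select, among the points with the sliver's label, a distribution with controlled moments. It need not select the sliver. Whatever it selects nearly avoids a large region occupied by the other label, and its moments reveal a useful direction up to constantly many choices.

**Lemma 2.** *For every $\alpha\in(0,1)$ there is $k$ such that for every $B\ge1$ there are $c_1,D_1>0$ with the following property. Let $X$ have a log-concave density with covariance $\Sigma$. Let $\mathcal U$ be a subspace of dimension one or two, and let $A$ be a convex set whose membership depends only on $P_{\mathcal U}x$. Let $Z$ be a set with $\beta=\mathbb P(X\in Z)\ge\eta$. Suppose that:*

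- *(a) $\mathbb P(X\in A)\ge\alpha$ and $\mathbb P(X\in A,Y=0)\le\alpha\beta/32$;*
- *(b) $\mathbb P(Y=0\mid X\in Z)\ge1/2$, and $\mathbb E[p^2\mid X\in Z]\le B\,\mathbb Ep^2$ whenever $\deg p\le k$.*

*From $\eta$ and samples of $(X,Y)$, one can compute at most $D_1$ unit vectors in time $\mathrm{poly}(d,1/\eta)$. With probability at least $1-\eta$, one of them, $g$, satisfies $|g\cdot u|\ge c_1(u^\top\Sigma u/\|\Sigma\|)^{1/2}$ for some nonzero $u\in\mathcal U$.*

**The Search.** Write $K=\{x:(e+\lambda_*M)\cdot x\ge0\}$, where $e\perp M$ is a unit vector. A direction from Lemma 2 may carry information about $e$ instead of $M$. We therefore keep two estimates: $\hat M$ is within $\sigma$ of $M$, and $\hat w$ is within $s$ of $e+\lambda M$ for some unknown $\lambda$. Once $s$ is a small constant, we use $\hat w$ to move mostly inside $K$. After that, every round improves $\hat M$.

Set $\rho=1/100$, $\tau=\rho/8$ and $\sigma_0=C_0\eta$. The absolute constants $c_2\le1/15$ and $\delta\le1/10$ are fixed in the Appendix, and $\gamma=c_2^2/2$.

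> **Algorithm 1.** Explore the tree of states $(\hat M,\hat w,\sigma,s)$ rooted at $(0,0,1,1)$. If $\sigma\le\sigma_0$, the state is a leaf and we add $\hat M$ to the list. Otherwise:
>
> 1. Let $S=\mathrm{span}(\hat M,\hat w)$ and define the window
> $$\Omega=\{|P_Sx|\le\rho,\ |\hat M\cdot x|\le\tau\sigma\}\cap\begin{cases}\{|\hat w\cdot x|\le\tau s\}&\text{if }s>\delta,\\ \{\hat w\cdot x\ge\tau/4\}&\text{if }s\le\delta.\end{cases}$$
> 2. Run Lemma 2 on samples conditioned on $\Omega$, once with $Y$ and once with $1-Y$. Abandon any run that exceeds a fixed polynomial budget.
> 3. Let $\mathcal N$ consist of $0$ and all $\pm c_2g$, where $g$ ranges over the outputs and an orthonormal basis of $S$.
> 4. Create the children $(\hat M+\sigma v,\hat w,(1-\gamma)\sigma,s)$ for $v\in\mathcal N$.
> 5. If $s>\delta$, also create $(\hat M,\hat w+sv,\sigma,(1-\gamma)s)$ for $v\in\mathcal N\cup\{\pm\hat M/(10\sigma)\}$.

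The tree has constant degree and depth $O(\log(1/\eta))$, so it has polynomial size. The Appendix shows that every accurate state has an accurate child.

## 6 Fitting the Rejector

Fix a classifier. Set $W=+1$ if only the human is right, $W=-1$ if only the classifier is right, and $W=0$ otherwise. For $v\ne0$, the system error of $r_v$ is the probability that both are wrong plus
$$\mathrm{err}(v)=\mathbb P(W\ne0,\ W\,v\cdot X\le0).$$
The points with $W\neq0$ form an arbitrary part of the distribution, so learners that require a log-concave marginal do not apply directly.

**Theorem 4.** *Let $X$ be standard and let $W\in\{-1,0,1\}$ be arbitrary. Suppose $\mathrm{err}(u)\le\eta$ for a unit vector $u$. Given $\eta\in(0,1]$, one can find in time $\mathrm{poly}(d,1/\eta)$, with probability at least $0.9$, a vector $v\ne0$ with $\mathrm{err}(v)\le C\eta\log^5(2/\eta)$.*

*Proof sketch.* If no halfspace fits most of the remaining data, some well-spread distribution on the points $WX$ has mean zero. We repeatedly stretch its low-variance directions. Log-concavity allows only $O(\log(1/\eta))$ such directions at each step. The stretching produces weights under which the errors of $u$ have share at least $c\log^{-5}(1/\eta)$. We subtract these weights and repeat. ∎

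## 7 Conclusion

For centered log-concave features, no behavior of the human makes realizable LWD-H hard, and noise increases the error by only a polylogarithmic factor over the optimum. The degree of our polynomial is an absolute constant obtained by compactness. We have not estimated it or run experiments, and we make no claim of practicality. The results do not cover several classes, a constant approximation factor, or intercepts when the human makes only one kind of error.

## References

- Awasthi, Balcan, Long (2017). The power of localization for efficiently learning linear separators with noise. *JACM*.
- Baum (1990). A polynomial time algorithm that learns two hidden unit nets. *Neural Computation*.
- Carbery, Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*
- Diakonikolas, Iakovidis, Kane, Ma (2026). Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264.
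- Diakonikolas, Kane, Kontonis, Tzamos, Zarifis (2022). Learning general halfspaces with general Massart noise under the Gaussian distribution. *STOC*.
- Diakonikolas, Kane, Ma (2026). *FOCS*; cited as described in arXiv:2611.05264.
- Diakonikolas, Kane, Ren (2023). Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. *ICML*.
- Diakonikolas, Ren, Zarifis (2024). Reliable learning of halfspaces under Gaussian marginals. arXiv:2411.11238.
- Dunagan, Vempala (2008). A simple polynomial-time rescaling algorithm for solving linear programs. *Math. Program.*
- Forster (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*.
- Huang, Juba (2025). Distribution-specific agnostic conditional classification with halfspaces. arXiv:2502.00172.
- Kearns, Li (1993). Learning in the presence of malicious errors. *SIAM J. Comput.*
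- Klartag (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*.
- Klivans, Long, Tang (2009). Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions. *RANDOM*.
- Liu, Li (2022). Clustering mixtures with almost optimal separation in polynomial time. *STOC*.
- Lovász, Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*.
- Mao, Mohri, Zhong (2024). Realizable $H$-consistent and Bayes-consistent loss functions for learning to defer. *NeurIPS*.
- McCann (1997). A convexity principle for interacting gases. *Adv. Math.*
- Mozannar, Lang, Wei, Sattigeri, Das, Sontag (2023). Who should predict? Exact algorithms for learning to defer to humans. arXiv:2301.06197.
- Ranga Rao (1962). Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.*
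- Tikhonov, Vasilyan (2026). Proper agnostic learning of functions of halfspaces under Gaussian marginals. arXiv:2605.27594.
- Vempala (2010). A random-sampling-based algorithm for learning intersections of halfspaces. *JACM*.

## Appendix A: Deferred Proofs

### A.1 Background

Log-concavity is preserved by linear images and by conditioning on convex sets. We use the following published facts.

**(F1)** (Lovász and Vempala, 2007, Theorem 5.14; Klivans et al., 2009.) Let $X$ be standard, and let $v_1,\dots,v_m$, $m\le4$, have a Gram matrix with eigenvalues in $[1/2,2]$. The density of $(v_i\cdot X)_i$ at $z$ is at most $Ce^{-c|z|}$, and is at least $c$ when $|z|\le2\rho$. In particular, unit projections have bounded densities and exponential tails. Also, two origin-centered halfspaces at angle $\theta$ disagree with probability at most $C\theta$.

**(F2)** An isotropic log-concave density on $\mathbb R^D$ is at most $2^{8D}D^{D/2}$ (Lovász and Vempala, 2007). The unit ball has volume at most $(C/D)^{D/2}$. Hence there is $c_0>0$ with $\mathbb P(|P_FX|\le c_0)\le2^{-\dim F}$ for every standard $X$ and every subspace $F$.

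**(F3)** (Klartag, 2023.) A standard $X$ in $\mathbb R^D$ satisfies $\mathrm{Var}f(X)\le C\log(D+1)\,\mathbb E|\nabla f(X)|^2$ for smooth $f$.

**(F4)** (Carbery and Wright, 2001.) For log-concave $X$ and $\deg p\le k$, we have $\mathbb Ep^4\le C_k(\mathbb Ep^2)^2$.

### A.2 Section 5 (Classifier)

**Proof of Lemma 1.** Change coordinates linearly so that $x=(z,u)$ and $\zeta(x)=z$. Let $f$ be the density and put $\Psi(z)=\int p(z,u)^2f(z,u)\,du$, so that $\int\Psi=\mathbb Ep^2$.

Fix $z,z'$ in the interior of $\mathcal B$, with conditional densities $\mu_0,\mu_1$ for $u$. Let $T$ be the Brenier map from $\mu_0$ to $\mu_1$. For $U\sim\mu_0$, set $U_t=(1-t)U+tT(U)$ and $z_t=(1-t)z+tz'$. By McCann (1997), $U_t$ has a density $\mu_t$, the matrix $\nabla T(U)$ is positive semidefinite, and
$$\mu_0(U)=\mu_t(U_t)\det\big((1-t)I+t\nabla T(U)\big)\quad\text{almost surely}.$$
The determinant is at least $(\det\nabla T(U))^t$. Using the same identity at $t=1$, and then log-concavity,
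$$\mu_t(U_t)\le\mu_0(U)^{1-t}\mu_1(T(U))^t\le f(z_t,U_t)/g_0.$$
Thus $\mathbb E\,p(z_t,U_t)^2\le\Psi(z_t)/g_0$. This last inequality is immediate if $d=m$.

The function $t\mapsto p(z_t,U_t)$ is a univariate polynomial of degree at most $k$. Every such polynomial $q$ satisfies $q(0)^2\le C_k\int_{1/2}^1q^2$. Therefore
$$\mathbb E[p^2\mid\zeta=z]\le\frac{C_k}{g_0}\int_{1/2}^1\Psi(z_t)\,dt.$$
Average over $z'$ uniform in $\mathcal B$. For $t\ge1/2$, the point $z_t$ has density at most $4/\mathrm{vol}(\mathcal B)$. This proves the bound for each $z$, and averaging over $z\in Z$ finishes the proof. ∎

**Proof of Lemma 2.** Constants in this proof may depend on $\alpha$ and $B$. We first assume that $X$ is standard. Define the symmetric Appell tensors $\Phi_j(x)$ by the power series
$$\frac{e^{v\cdot x}}{\mathbb Ee^{v\cdot X}}=\sum_{j\ge0}\frac{\langle\Phi_j(x),v^{\otimes j}\rangle}{j!}.$$
Their entries are polynomials of degree $j$, with coefficients that are polynomials in the moments of $X$ up to order $j$. We have $\Phi_0=1$ and $\mathbb E\Phi_j(X)=0$ for $j\ge1$. The restriction of $\Phi_j$ to a subspace $V$ is the Appell tensor of $P_VX$. For a tensor $T$ of order $j$, write $T[v]=\langle T,v^{\otimes j}\rangle$, and write $T^V$ for its restriction to $V$.

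*Step 1: choosing $k$.* We claim there is $k=k(\alpha)$ with the following property. Let $\mu$ be standard on $\mathbb R^m$, $m\le2$. Let $A$ be convex with $\mu(A)\ge\alpha$, and let $\nu$ be a finitely supported distribution with $\nu(A)\le\alpha/4$. Then the Appell tensors of $\mu$ satisfy $|\mathbb E_\nu\Phi_j[v]|\ge1/k$ for some unit $v$ and some $1\le j\le k$.

Suppose instead that there is a counterexample $(\mu_k,\nu_k,A_k)$ for every $k$. By (F1), a subsequence of $\mu_k$ converges weakly and in all moments to a law $\mu$ with a density and exponential tails. The generating function gives
$$(v\cdot x)^j=\sum_{i=0}^j\binom ji\,\mathbb E_{\mu_k}[(v\cdot X)^{j-i}]\;\Phi_i(x)[v].$$
So the moments of $\nu_k$ also converge to those of $\mu$. Since $\mu$ is determined by its moments, $\nu_k\to\mu$ weakly. Weak convergence to a law with a density is uniform over convex sets (Ranga Rao, 1962). Hence $\mu_k(A_k)-\nu_k(A_k)\to0$, a contradiction.

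*Step 2: selecting a distribution.* Draw $n=\mathrm{poly}(d,1/\eta)$ samples. Let $\|p\|$ and $\|p\|_n$ be the population and empirical $L^2$ norms. Apply Chebyshev's inequality and (F4) in an orthonormal basis of the polynomials of degree at most $k$. With probability at least $1-\eta/3$, the following hold for all such $p$:

- $\frac12\|p\|^2\le\|p\|_n^2\le2\|p\|^2$.
- At least $\beta n/3$ samples have $x_i\in Z$ and $y_i=0$. The average of $p$ over them has absolute value at most $2\sqrt B\|p\|$. (By (b), the population bound is $\sqrt{2B}\|p\|$.)
- At most $\alpha\beta n/16$ samples have $x_i\in A$ and $y_i=0$.

Maximize $\sum_iq_i$ subject to $0\le q_i\le\mathbb I_{y_i=0}$ and
$$\Big|\sum_iq_i\,p(x_i)\Big|\le3\sqrt B\,\|p\|_n\sum_iq_i\qquad\text{whenever }\deg p\le k.$$
In an empirically orthonormal basis, this is a single second-order cone constraint. The indicator of $\{x_i\in Z,y_i=0\}$ is feasible, so we obtain a solution with $\sum q_i\ge\beta n/4$. Normalize it to a distribution $\nu$. Then
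$$\nu(A)\le\alpha/4,\qquad|\mathbb E_\nu p|\le5\sqrt B\,\|p\|.\tag{1}$$
Let $T_j=\mathbb E_\nu\Phi_j$. Step 1, applied on $\mathcal U$, gives a unit $v_*\in\mathcal U$ and $1\le j_*\le k$ with $|T_{j_*}[v_*]|\ge1/k$.

*Step 3: bounding the tensors.* For a symmetric tensor $\Theta$, differentiating the generating function gives
$$\partial_i\langle\Theta,\Phi_j\rangle=j\,\langle\Theta(e_i,\cdot),\Phi_{j-1}\rangle.$$
Suppose $\Theta$ is supported on a subspace $V$ of dimension $D$. Applying (F3) to $P_VX$ a total of $j$ times gives
$$\mathbb E\langle\Theta,\Phi_j\rangle^2\le(j!)^2\,(C\log(D+1))^j\,\|\Theta\|_F^2.$$
Together with (1), this shows that every subspace $V$ satisfies
$$\sum_{j=1}^k\|T_j^V\|_F^2\le C\log^k(\dim V+1).\tag{2}$$

The moments of $\nu$ up to order $k$ are known exactly, and are bounded by (1). Substituting empirical moments of $X$ therefore estimates each $T_j$ within $1/(4k)$ in Frobenius norm, with probability at least $1-\eta/3$. From now on $T_j$ denotes this estimate. It satisfies (2) with a larger constant, and $|T_{j_*}[v_*]|\ge3/(4k)$.

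*Step 4: halving the dimension.* Start from $V=\mathbb R^d$. While $D=\dim V>D_1$, replace $V$ by the span $V'$ of the top $\lceil D/2\rceil$ eigenvectors of the quadratic form
$$x\mapsto\sum_{j=1}^k\|T_j^V(x,\cdot)\|_F^2\qquad(x\in V).$$
Its trace is bounded by (2), so the discarded eigenvalues are at most $C\log^k(D+1)/D$. For $v\in V$ with $|v|\le1$, replacing $v$ by $P_{V'}v$ one argument at a time gives
$$|T_j[v]-T_j[P_{V'}v]|\le k\sqrt{C\log^k(D+1)/D}.$$
The dimensions decrease geometrically. For a large enough constant $D_1$, these errors sum to at most $1/(4k)$, whatever $d$ is. The final subspace thus satisfies
$$\frac1{2k}\le|T_{j_*}[P_Vv_*]|\le\|T_{j_*}^V\|_F\,|P_Vv_*|\le C\,|P_Vv_*|.$$
So some vector $\tilde g$ in an orthonormal basis of $V$ has $|\tilde g\cdot v_*|\ge c$.

*Step 5: general $X$.* Use separate samples to estimate the mean and covariance, so that $\hat\Sigma^{-1/2}(X-\hat\mu)$ is standard with probability at least $1-\eta/3$. Apply Steps 2–4 to this vector. Its relevant subspace is $\hat\Sigma^{1/2}\mathcal U$, so $v_*=\hat\Sigma^{1/2}u/|\hat\Sigma^{1/2}u|$ for some nonzero $u\in\mathcal U$. Output $g=\hat\Sigma^{1/2}\tilde g/|\hat\Sigma^{1/2}\tilde g|$ for every basis vector $\tilde g$. One of these satisfies $|g\cdot u|\ge c\,|\hat\Sigma^{1/2}u|/\|\hat\Sigma\|^{1/2}$. Since $\hat\Sigma$ and $\Sigma$ agree within a factor of two, the lemma follows. ∎

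**Proof of Theorem 3.** The angle condition gives $|\lambda_*|\le1/\sigma_0$. Call a state *valid* if there is $\lambda$ with $|\lambda|\sigma\le(1-s)/\gamma$ such that
$$a=\frac{M-\hat M}{\sigma},\qquad b=\frac{e+\lambda M-\hat w}{s}$$
both have norm at most $1$. The root is valid with $\lambda=0$, and a valid leaf has $|\hat M-M|\le C_0\eta$.

We show that a valid state with $\sigma>\sigma_0$ has a valid child with probability at least $1-2\eta$. The constants are chosen in the order $\alpha,k,B,c_2,\delta,C_0$. Call a state *early* if $s>\delta$ and *late* otherwise.

*Step 1: sufficient conditions for progress.* Suppose a vector $g$ in line 3 has $|g\cdot a|\ge c_2$. For one choice of sign,
$$|a\mp c_2g|^2\le1-c_2^2\le(1-\gamma)^2,$$
so line 4 creates a valid child. This applies whenever $|P_Sa|\ge1/10$. If $|a|\le1-\gamma$, the choice $v=0$ works. In an early state, the same statements hold for $b$ and line 5.

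Suppose an early state has $|a\cdot b|\ge1/10$. Take $v=\pm\hat M/(10\sigma)$ in line 5 and set $\lambda'=\lambda\pm s/(10\sigma)$. The new error of $\hat w$ is $s(b\pm a/10)$. For one sign, $|b\pm a/10|^2\le0.99\le(1-\gamma)^2$. Also $|\lambda|\sigma$ grows by at most $s/10$, while its allowed bound grows by $s$. This child is valid.

Assume from now on that none of these conditions on $a$, $b$ and $S$ holds. Take an orthonormal basis of $S$ together with $a$, and also $b$ if the state is early. By Gershgorin's theorem, their Gram matrix has eigenvalues in $[1/2,2]$.

*Step 2: the window has probability at least $c_3\sigma$.* We have $|\hat M|\le2$, and $\hat w-\lambda\hat M=e-sb+\lambda\sigma a$ has norm at most $2+1/\gamma$. Put $t=\tau\delta/(2+2/\gamma)$ and
$$Q=\{q\in S:|q|\le t,\ |\hat M\cdot q|\le t\sigma\}.$$
Every $q\in Q$ has $|\hat w\cdot q|\le\tau\delta$. In an early state, it follows that $Q+S^\perp\subseteq\Omega$.

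In a late state, use $|\hat M\cdot e|\le\sigma$ and $\hat w\cdot e\ge1-\delta$. These give $\frac\tau2P_Se+Q+S^\perp\subseteq\Omega$. In both cases (F1) yields $\mathbb P(\Omega)\ge c_3\sigma$, where $c_3$ depends only on $\gamma$ and $\delta$.

*Step 3: the law inside the window.* Let $\mathbb P_\Omega$ be the conditional law, whose feature marginal is log-concave. In an early state, define
$$\xi=(a\cdot x,\ b\cdot x),\qquad\zeta=\Big(\frac{M\cdot x}\sigma,\ \frac{(e+\lambda M)\cdot x}s\Big).$$
In a late state, keep only the first coordinate of each.

Condition on any value of $P_SX$ of norm at most $\rho$. By (F1), $\xi$ then has density at least $c$ on the ball of radius $\rho$, and every unit linear form has second moment at most $C$. The difference $\zeta-\xi$ is a function of $P_Sx$. On $\Omega$, each of its coordinates has absolute value at most $\tau$. So under $\mathbb P_\Omega$:

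- $\xi$ has density at least $c$ on the ball of radius $\rho$;
- $\zeta$ has density at least $c$ on the ball of radius $\rho/2$;
- $\mathbb E_\Omega XX^\top\preceq CI$.

These constants do not depend on $\gamma$, $\delta$ or $C_0$.

Let $A$ be the set where every coordinate of $\xi$ lies in $[\rho/4,\rho/2]$. Then $\mathbb P_\Omega(A)\ge\alpha$ for an absolute $\alpha>0$, which fixes $k$. On $A\cap\Omega$ every coordinate of $\zeta$ is at least $\tau$, so $m_M=1$ there. Lemma 1 gives an absolute $B$ that works for every set $Z$ defined by restricting $\zeta$ within the ball of radius $\rho/2$.

*Step 4: locating the sliver.* Let $\kappa=(\lambda_*-\lambda)\sigma$. Replacing $(M,\hat M,\lambda,\lambda_*,Y)$ by $(-M,-\hat M,-\lambda,-\lambda_*,1-Y)$ preserves the window, and the algorithm tries both labels. We may therefore assume $\kappa\ge0$. We have
$$1+\kappa\le\frac{3\sigma}{\gamma\sigma_0},\qquad K=\{x:(e+\lambda M)\cdot x+\kappa\zeta_1\ge0\}.$$

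In an early state, $K=\{s\zeta_2+\kappa\zeta_1\ge0\}$, which contains $A\cap\Omega$. It also contains
$$Z=\Big\{-\frac{\delta\tau}{1+\kappa}<\zeta_1<0,\ \ \tau\le\zeta_2\le2\tau\Big\}.$$
Here $\beta=\mathbb P_\Omega(Z)\ge c\delta/(1+\kappa)$.

In a late state, take
$$Z=\Big\{-\frac{\tau}{8(1+\kappa)}<\zeta_1<0\Big\},$$
so that $\beta\ge c/(1+\kappa)$. Since $e+\lambda M=\hat w+sb$, every $x\in\Omega\setminus K$ satisfies
$$\delta|b\cdot x|>\tau/4+\kappa\zeta_1.$$
On $A\cap\Omega$ the right side is at least $\tau(1+\kappa)/4$. Markov's inequality gives $\mathbb P_\Omega(A\setminus K)\le C\delta/(1+\kappa)\le C\delta\beta$. On $Z$ the right side is at least $\tau/8$, and Lemma 1 gives $\mathbb E_\Omega[(b\cdot X)^2\mid Z]\le C$. Hence $\mathbb P_\Omega(Z\setminus K)\le C\delta\beta$. Fix $\delta$ so that both bounds are at most $\alpha\beta/64$.

*Step 5: applying Lemma 2.* In both cases $m_M=0$ on $Z$, and
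$$\mathbb P(\Omega)\,\beta\ge c_3\sigma\cdot\frac{c\delta\gamma\sigma_0}{3\sigma}\ge\frac{64\eta}\alpha$$
once $C_0$ is large enough. So the mislabeled points of $K$ have $\mathbb P_\Omega$-probability at most $\alpha\beta/64$. Together with Step 4, this gives
$$\mathbb P_\Omega(A,\,Y=0)\le\alpha\beta/32,\qquad\mathbb P_\Omega(Z,\,Y=1)\le\alpha\beta/32.$$
We also have $\beta\ge\eta$ and $\mathbb P(\Omega)\ge\eta$. Thus Lemma 2 applies, and rejection sampling fits a polynomial budget except with probability $\eta$.

The lemma returns $g$ correlated with some $u=u_1a+u_2b$, where $u_2=0$ in a late state. Scale $u$ so that $u_1^2+u_2^2=1$. Step 3 gives $\mathrm{Var}_\Omega(u\cdot X)\ge c$ and $\|\mathrm{Cov}_\Omega(X)\|\le C$, so $|g\cdot u|\ge c$. For a suitable absolute $c_2$, either $|g\cdot a|\ge c_2$, or the state is early and $|g\cdot b|\ge c_2$. By Step 1 there is a valid child.

Use fresh samples at each state and follow one valid path. The total failure probability is $O(\eta\log(2/\eta))$, with a constant independent of $C_0$. The angle condition forces $\eta\le\pi/(2C_0)$, so this probability is below $0.1$ for large $C_0$. ∎

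### A.3 Section 6 (Rejector)

**Proof of Theorem 4.** We may assume that $\eta$ is below a small absolute constant. Put $\ell=\log(1/\eta)$, $D=\lceil\log_2(8/\eta)\rceil$ and $\Lambda=C\ell$.

Draw $n=\mathrm{poly}(d,1/\eta)$ samples. By (F1), (F2) and the VC inequality for quadratic threshold functions, the following hold with probability at least $0.9$:

1. Every $|x_i|$ is at most $Cd\log n$, and the empirical and true values of $\mathrm{err}(v)$ differ by at most $\eta$ for all $v$.
2. For every unit $v$, the empirical mean of $(v\cdot x)^2\,\mathbb I_{|v\cdot x|>\Lambda}$ is at most $\eta^3$.
3. For every $D$-dimensional $F$, at most $\eta n/4$ samples have $|P_Fx_i|\le c_0$.
4. At most $\eta n/2$ samples have $|u\cdot x_i|\le c\eta$.

Property 2 follows by integrating the uniform tail estimates up to the norm bound in property 1. Keep the indices with $W_i\ne0$, and set $z_i=W_ix_i$. The set $N=\{i:u\cdot z_i\le0\}$ has size at most $2\eta n$.

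**Claim.** *Let $\pi$ be a distribution with $\pi_i\le1/(\eta n)$ and $\mathbb E_\pi z=0$. We can compute weights $1\le\omega_i\le\mathrm{poly}(d,1/\eta)$ with $\mathbb E_\pi\omega\le2$ and $\mathbb E_\pi[\omega\mathbb I_N]\ge c\ell^{-5}$.*

*Construction.* Let $J=\lceil C\ell\rceil\ge2/c_0$ and $\lambda=1/(2DJ^2)$. Start from $z^{(0)}=z$ and $\omega^{(0)}=1$. For $0\le j<J$, let $P_j$ project onto the eigenvectors of
$$\Sigma_j=\mathbb E_\pi\big[z^{(j)}z^{(j)\top}/\omega^{(j)}\big]$$
with eigenvalue at most $\lambda$. Set
$$z^{(j+1)}=(I+P_j)z^{(j)},\qquad\omega^{(j+1)}=\omega^{(j)}+|P_jz^{(j)}|.$$
Output $\omega=\omega^{(J)}$, which is at most $1+2^J|z|$.

*Total weight.* We show by induction that $\mathbb E_\pi\omega^{(j)}\le1+j/J$. For any projection $P\preceq P_j$ of rank at most $D$, Cauchy–Schwarz gives
$$\mathbb E_\pi|Pz^{(j)}|\le\sqrt{\mathrm{tr}(P\Sigma_j)\,\mathbb E_\pi\omega^{(j)}}\le\sqrt{2\lambda D}=1/J.\tag{3}$$
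Suppose such a $P$ has rank exactly $D$. Write $z^{(j)}=Az$, where all singular values of $A$ are at least $1$. The range $F$ of $A^\top P$ has dimension $D$, and $|P_Fz|\le|PAz|$. By (3), $|P_Fz|\le c_0$ with $\pi$-probability at least $1/2$. Property 3 bounds this probability by $1/4$, a contradiction. So $P_j$ has rank below $D$, and (3) with $P=P_j$ completes the induction.

*Weight on $N$.* Suppose that $\phi=\mathbb E_\pi[\omega\mathbb I_N]\le\lambda/(16\Lambda^2)$. Define $u_0=u$ and $u_{j+1}=(I-P_j/2)u_j$, so that $u_j\cdot z^{(j)}=u\cdot z$. Fix $j$ and put
$$v=u_j/|u_j|,\qquad f=v\cdot z^{(j)},\qquad G=|v\cdot z|\,\mathbb I_{|v\cdot z|>\Lambda}.$$
Since $|z^{(j)}-z|\le\omega^{(j)}-1$, we have $|f|\le\Lambda\omega^{(j)}+G$. Property 2 gives $\mathbb E_\pi G^2\le\eta^2$. The function $f$ has mean zero and is positive outside $N$, so
$$\mathbb E_\pi|f|=2\,\mathbb E_\pi[|f|\mathbb I_N]\le2\Lambda\phi+2\eta\le1.\tag{4}$$
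For small $\eta$, it follows that
$$v^\top\Sigma_jv=\mathbb E_\pi[f^2/\omega^{(j)}]\le\Lambda\,\mathbb E_\pi|f|+\Lambda\eta+\eta^2\le2\Lambda^2\phi+4\Lambda\eta\le\lambda/4.$$
Thus $|(I-P_j)v|^2\le1/4$, which gives $|u_{j+1}|^2\le|u_j|^2/2$. By (4), $\mathbb E_\pi|u\cdot z|\le|u_J|\le2^{-J/2}$. However, property 4 gives $\mathbb E_\pi|u\cdot z|\ge c\eta/2$. This is a contradiction when the constant in $J$ is large. Hence $\phi>\lambda/(16\Lambda^2)\ge c\ell^{-5}$, proving the claim.

*The algorithm.* Give each retained index capacity $q_i=1/n$. Use linear programming to look for a distribution $\pi$ with $\pi_i\le q_i/\eta$ and $\mathbb E_\pi z=0$. While one exists, compute $\omega$ and update
$$q_i\leftarrow q_i-\eta\,\pi_i\,\omega_i/\max_{i'}\omega_{i'}.$$
The capacities stay nonnegative. Each round removes at least $1/\mathrm{poly}(d,1/\eta)$ in total, so there are polynomially many rounds. By the claim, a share of at least $c\ell^{-5}$ of each removal comes from $N$, whose initial capacity is at most $2\eta$. The total removed is therefore at most $C\eta\ell^5$.

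If the remaining capacity is below $\eta$, return any $v\ne0$. Otherwise the polytope $\{\mathbb E_\pi z:\pi_i\le q_i/\eta\}$ is nonempty and misses the origin. Linear programming finds $v$ with positive inner product against all of it. The indices with $v\cdot z_i\le0$ have capacity below $\eta$, since otherwise they would support an admissible $\pi$. In both cases the empirical error is at most $\eta+C\eta\ell^5$, and property 1 finishes the proof. ∎

### A.4 Section 4 (Main Results)

**Proof of Theorem 1.** Make $X$ standard by a linear map. Run the following for every power of two $\eta\in[c\epsilon^2,1]$.

Form the list of Theorem 3 and add the two constant classifiers. For each classifier $\hat m$, run Theorem 4 with parameter $\min(1,C'\eta)$ to get $v$. Record $(\hat m,r_v)$ and $(\hat m,r_0)$. Every call has a fixed polynomial budget.

All recorded pairs can be put in the required form. The constant $0$ is $m_0$. When the constant $1$ is paired with $r_v$, replace it by $m_{-v}$, which equals $1$ almost everywhere on $\{r_v=0\}$. Discard the pair $(1,r_0)$. Return the best recorded pair on a fresh validation sample.

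We may assume $\mathrm{opt}<1/2$. Consider a run with $\mathrm{opt}<\eta\le2\,\mathrm{opt}+2c\epsilon^2$, and fix $M,R$ with $L(m_M,r_R)\le\eta$. The list contains some $\hat m$ with
$$\mathbb P\big(r_R(X)=0,\ \hat m(X)\ne m_M(X)\big)\le C\eta,$$
as the following cases show.

- If $M=0$, use the constant $0$.
- If $M\ne0$ and $R=0$, the hypothesis of Theorem 3 holds with any unit vector orthogonal to $M$ in place of $R$. Apply that theorem and (F1).
- If both are nonzero and $M$ is within angle $C_0\eta$ of $\pm R$, a constant works by (F1).
- Otherwise apply Theorem 3 and (F1).

Hence $L(\hat m,r_R)\le C'\eta$, which fixes $C'$. If $R=0$, this pair is recorded. Otherwise $\mathrm{err}(R)\le C'\eta$, and the probability that both $\hat m$ and the human are wrong is at most $C'\eta$. Theorem 4 then gives $L(\hat m,r_v)\le C\eta\log^5(2/\eta)$.

For small enough $c$, this is at most $C\,\mathrm{opt}\log^5(2/\mathrm{opt})+\epsilon/2$. Validation loses at most $\epsilon/2$. Only one call to each theorem has to succeed, so the overall success probability is at least $2/3$. ∎

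**Proof of Theorem 2.** Make $X$ standard by an affine map. Let $(m^*,r^*)$ be a perfect pair and let $K=\{r^*=0\}$. We reweight the data so that Theorem 3 applies. The parameter $\eta$ is a sufficiently small power of $p\epsilon/d$, and $\kappa$ is a sufficiently small power of $\eta$.

*Step 1: a new origin.* Let $E_j=\{Y=j,H\ne Y\}$ and $\mu_j=\mathbb E[X\mid E_j]$, so that $|\mu_j|\le C/\sqrt p$. On $E_j$ we almost surely have $X\in K$ and $m^*(X)=j$. Unit projections have bounded densities, so $\mu_j$ lies at depth at least $cp$ inside $K$.

Some point $x_0=(1-\theta)\mu_0+\theta\mu_1$ with $\theta\in[0,1]$ therefore lies on the boundary of $m^*$, at depth at least $cp$ inside $K$. Estimate the $\mu_j$ and try a polynomial grid of values of $\theta$. One trial gives $\hat x$ with $|\hat x-x_0|\le\kappa$.

*Step 2: moving the mean.* Let $\tilde X=(1,X)$ and $z=p\,(1,x_0)$. Put $\psi(t)=e^t$ for $t\le0$ and $\psi(t)=1+t$ for $t\ge0$, and define
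$$F(w)=\mathbb E\,\psi(w\cdot\tilde X)-w\cdot z.$$
The random variable
$$f=p\Big(\frac{(1-\theta)\mathbb I_{E_0}}{\mathbb P(E_0)}+\frac{\theta\,\mathbb I_{E_1}}{\mathbb P(E_1)}\Big)$$
lies in $[0,1]$ and satisfies $\mathbb E[f\tilde X]=z$. Since $\psi(t)\ge ft$, we have $F\ge0$. Also $F(0)=1$, and the gradient
$$\nabla F(w)=\mathbb E\big[\min(1,e^{w\cdot\tilde X})\,\tilde X\big]-z$$
is $C$-Lipschitz.

Using fresh samples and $\hat x$, we can estimate this gradient within $2\kappa$. While the estimate has norm at least $8\kappa$, a gradient step of small constant step size lowers $F$ by at least $c\kappa^2$. After $O(\kappa^{-2})$ steps we reach $w$ with $|\nabla F(w)|\le10\kappa$.

Accept each sample with probability $\min(1,e^{w\cdot\tilde X})$. This function is log-concave, so the accepted distribution is too. The acceptance rate is at least $p/2$, so its density is at most $2/p$ times that of $X$. Its covariance therefore lies between $cp^2I$ and $(C/p)I$. Its mean is within $\kappa\,\mathrm{poly}(1/p)$ of $\hat x$.

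*Step 3: listing classifiers.* Move the origin to $\hat x$ and whiten the accepted samples linearly. The resulting vector $X'$ is standard. The boundary of $m^*$ passes within $c\eta$ of the origin. If $M$ is its unit normal, then $m^*$ and $m_M$ disagree with probability at most $\eta/2$.

In these coordinates, $K$ contains $\{R\cdot x\le cp^{3/2}\}$ for some unit $R$. Put $\Delta=c'p^{3/2}/\log(2/\eta)$ for a small constant $c'$. Choose a unit $R'$ within $\Delta$ of $R$ that makes an angle of at least $\Delta/2$ with $\pm M$. Exponential tails give
$$\mathbb P(R'\cdot X'\le0,\ X'\notin K)\le\mathbb P\big(|(R-R')\cdot X'|>cp^{3/2}\big)\le\eta/2.$$
Our choice of $\eta$ ensures $C_0\eta\le\Delta/2$, so Theorem 3 applies to $(M,R')$.

Map the list back to the coordinates of $X$. With unit normals, one member $\hat m$ has coefficients within $\chi=\eta\,\mathrm{poly}(1/p)$ of those of $m^*$. The density bound and Markov's inequality give $\mathbb P(\hat m\ne m^*)\le C\sqrt\chi$.

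*Step 4: the rejector.* Draw $n=O((d/\epsilon)\log(2/\epsilon))$ fresh samples from the original distribution. Our choice of $\eta$ ensures $C\sqrt\chi\le1/(100n)$. With probability at least $0.99$, the pair $(\hat m,r^*)$ makes no error on these samples.

For each listed classifier, use linear programming to seek an affine rejector that defers wherever the classifier errs and nowhere that the human errs. At least one program is feasible, and we return the resulting pair. The system losses of affine pairs have VC dimension $O(d)$. So, with probability at least $0.99$, every pair with zero sample error has system error at most $\epsilon$. The failure probabilities of all the steps sum to less than $1/3$. ∎
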